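# An All-or-Nothing Theorem for Explicit Scenario Sets of Uncertain LMIs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A linear matrix inequality (LMI) that depends polynomially on uncertain parameters can be enforced with high probability by imposing it at random scenarios. We ask whether, for parameters uniformly distributed on a box, the scenarios can instead be computed deterministically before the LMI is known. For LMIs of order m that are quadratic in a fixed number d of parameters, a tensor grid with O(m^d) nodes suffices at any fixed risk level. We prove that three statements are equivalent. The first is that, in some fixed dimension, a polynomial-time construction lowers the exponent d by a positive amount. The second is that, in all dimensions and for every fixed degree, nodes that estimate the violation probability of every LMI can be computed in fully polynomial time. The third is an exponential lower bound for a model of computation that includes Boolean formulas and branching programs. The equivalence extends to Hurwitz stability of affine matrix families. We do not prove that the three statements hold.**

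## I. Introduction

This paper studies what it takes to remove randomization from probabilistic robust design. Consider the robust problem

$$\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad F(x,q)\preceq0\ \text{ for all }q\in\mathcal Q,\tag{1}$$

where the symmetric $m\times m$ matrix $F$ is affine in $x$ and polynomial in $q\in\mathcal Q=[-1,1]^d$. Its chance-constrained counterpart replaces the constraint by

$$\mathrm{Prob}\{q:\lambda_{\max}(F(x,q))>0\}\le\epsilon.\tag{2}$$

Problem (1) is NP-hard [18]. However, if the LMI is imposed at polynomially many random points, then with high confidence the solution satisfies (2) and costs no more than the robust optimum [5], [23], [24]. NP-hardness does not tell us whether the same guarantee can be obtained deterministically.

Dabbene, Feng and Lagoa [6], [7] proposed a deterministic alternative. They bound the violation probability by the integral of a polynomial, built in [7] from a *kinship function*. The integral is evaluated on a Smolyak sparse grid, whose nodes do not depend on the problem instance. For a fixed degree, this grid has polynomial size in $d$, whereas the tensor grid has exponential size. But the degree must grow to remove conservatism, and the exponent grows with it. Deterministic estimates are also known for one polynomial inequality with Gaussian or Boolean parameters [8], [21], and for certain affine LMIs with Boolean parameters [2].

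One would like explicit nodes, fixed in advance, that are as good as random scenarios. We show that this question has an all-or-nothing answer. For quadratic dependence and fixed $d$ and $\epsilon$, a tensor grid with $O(m^d)$ nodes suffices. Suppose that, in just one dimension $d$, a polynomial-time construction achieves $O(m^{d-\alpha})$ for some $\alpha>0$. Then:

i) in every dimension and for every fixed degree, nodes can be computed in time polynomial in $d$, $m$ and $1/\epsilon$ that estimate the probability in (2) within $\epsilon$, for all LMIs and all designs simultaneously;

ii) some Boolean function computable in time $2^{O(n)}$ has exponential *sign complexity* (Definition 3), and therefore needs formulas and branching programs of exponential size.

Each conclusion also implies the hypothesis. To our knowledge, not even a superpolynomial formula lower bound is known for functions computable in time $2^{O(n)}$. We show that such a bound would follow from saving more than every power of $\log m$ over the tensor grid, even for polynomially well-conditioned LMIs.

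Self-improvement of this kind is known for polynomial identity testing [1], [16], [10], and those results suggested ours. They concern nodes at which a polynomial is nonzero, whereas ours must detect signs and measure volumes. Deriving hard functions from hitting sets goes back to [11], [13], and the converse direction to [19], [14], [22]. The new part is the passage, in both directions, between Boolean functions and LMIs with continuous parameters and arbitrary real coefficients. The order of our LMIs is linear in the resolution of the grid, which places the threshold exactly at the tensor-grid exponent.

## II. Notation and Problem Formulation

### A. Notation

For a polynomial $h$ in $n$ variables, $\|h\|$ is the maximum of $|h|$ on $[-1,1]^n$. Vectors carry the Euclidean norm and matrices the spectral norm. Logarithms are to base two. We write $\mathrm{poly}(\cdot)$ for a polynomial bound with absolute constants. All algorithms are deterministic and output rational numbers. A sequence of functions $\varphi_n:\{\pm1\}^n\to\{\pm1\}$ is *in* $\mathsf E$ if the table of $\varphi_n$ can be computed in time $2^{O(n)}$.

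### B. Problem Formulation

*Assumption 1:* The uncertainty $q$ is uniformly distributed on $\mathcal Q=[-1,1]^d$.

For $\sigma\ge1$, let $\mathcal L(d,m,\sigma)$ be the set of symmetric $m\times m$ matrices $F(q)$ whose entries are real polynomials of total degree at most $\sigma$. Put

$$\mathcal B(F)=\{q\in\mathcal Q:\lambda_{\max}(F(q))>0\},\qquad V(F)=\mathrm{Prob}\,\mathcal B(F).$$

*Definition 1:* A nonempty finite list $\Theta$ of nodes in $\mathcal Q$ is

(a) an *$\epsilon$-scenario set* for $\mathcal L(d,m,\sigma)$ if $V(F)\le\epsilon$ for every $F$ in the class such that $\mathcal B(F)$ contains no node;

(b) an *$\epsilon$-rule* for $\mathcal L(d,m,\sigma)$ if, for every $F$ in the class, the fraction of nodes in $\mathcal B(F)$ is within $\epsilon$ of $V(F)$.

Every $\epsilon$-rule is an $\epsilon$-scenario set. Suppose that the constraint in (1) is imposed only on an $\epsilon$-scenario set. Then every feasible design satisfies (2), and the optimal cost is at most that of (1).

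The *tensor grid* $\mathsf G_K$ consists of the centers of the $K^d$ cells obtained by cutting each side of $\mathcal Q$ into $K$ equal intervals. When $K$ is a power of two, we index the cells by sign vectors $z$, the center having coordinates

$$q_i=\sum_{j=1}^{\log K}2^{-j}z_{ij}.\tag{3}$$

*Proposition 1 (Tensor grid):* Let $\mathcal B\subseteq\mathcal Q$ be a Borel set. Suppose that on each axis-parallel line its indicator is locally constant outside at most $\nu$ points. Then the fraction of $\mathsf G_K$ in $\mathcal B$ is within $d\nu/K$ of $\mathrm{Prob}\,\mathcal B$. In particular, $\mathsf G_K$ is a $(d\sigma m/K)$-rule for $\mathcal L(d,m,\sigma)$.

Proof. On a line, the midpoint rule is exact on all but $\nu$ of the $K$ intervals. Replacing the $d$ integrals by midpoint sums one at a time gives the first claim.

For the second, let $r$ be the largest rank of $F$ on the line. The $r$-th elementary symmetric function of the eigenvalues is a polynomial of degree at most $\sigma m$, and it is nonzero exactly where the rank is $r$. Away from its zeros, the inertia of $F$ is locally constant. □

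For $\sigma=1$, the $2^d$ vertices form a scenario set for every $m$. Thus, in fixed dimension, $\sigma=2$ is the first case of interest.

## III. Sign Complexity and the Main Result

*Definition 2:* A *program* with $N\ge2$ states is a strictly upper triangular $N\times N$ matrix $T(z)$ whose entries are real affine functions. Its value is the polynomial

$$h(z)=\big[(I-T(z))^{-1}\big]_{1N}.$$

The least $N$ for which $h$ has a program is denoted by $\ell(h)$.

This is a nilpotent linear fractional representation, also called an algebraic branching program. If $T_{uv}$ is viewed as the label of an edge $u\to v$, then $h$ is the sum, over all paths from $1$ to $N$, of the products of the labels. Clearly $\deg h<\ell(h)$, and scalar multiples and affine substitutions do not increase $\ell$. Parallel and series connections give

$$\ell(g+h),\ \ell(gh)\le\ell(g)+\ell(h),\qquad \ell\big(h(g_1,\dots,g_a)\big)\le\ell(h)^2\sum_j\ell(g_j).\tag{4}$$

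The last bound comes from replacing each edge by a program for its new label. A univariate polynomial of degree $D$ has $\ell\le D+2$.

The $m\times m$ determinant has a program with $\mathrm{poly}(m)$ states and integer coefficients, which can be constructed in polynomial time [17]. By interpolation, the coefficients of the characteristic polynomial also have $\ell\le\mathrm{poly}(m)$.

*Definition 3:* The *sign complexity* $\mathrm{sc}(\varphi)$ of $\varphi:\{\pm1\}^n\to\{\pm1\}$ is the least integer $S\ge\max\{n,2\}$ for which some polynomial $h$ satisfies

$$\ell(h)\le S,\qquad\|h\|\le2^S,\qquad\varphi(z)h(z)\ge1\ \text{ for all }z\in\{\pm1\}^n.$$

By Markov's inequality, the partial derivatives of $h$ are at most $S^22^S$ in absolute value on the cube. Since $S^32^S2^{-4S}\le1/4$, we have

$$\varphi(z)h(y)\ge3/4\quad\text{if }y\in[-1,1]^n\text{ and }\max_j|y_j-z_j|\le2^{-4S}.\tag{5}$$

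A *Boolean branching program* is an acyclic graph in which each inner state tests one input and each terminal state outputs a sign. Let $\mathrm{bp}(\varphi)$ be the least number of states needed to compute $\varphi$. Label the two edges of a test by $(1\pm z_j)/2$, and join each terminal state to a new final state by an edge labeled with its output. This shows that

$$\mathrm{sc}(\varphi)\le\max\{n,\mathrm{bp}(\varphi)+1\}.\tag{6}$$

A formula over AND, OR and NOT with $L$ leaves has $\mathrm{bp}\le L+2$. Parity, majority and OR of $a$ inputs have $\mathrm{bp}=O(a^2)$.

*Theorem 1 (All or nothing):* Under Assumption 1, the following statements are equivalent.

(i) For some fixed $d\ge1$, $\epsilon\in(0,1)$ and $\alpha>0$, an algorithm lists, in time $m^{O(1)}$, an $\epsilon$-scenario set for $\mathcal L(d,m,2)$ with $O(m^{d-\alpha})$ nodes.

(ii) An algorithm lists, for all $d,m,\sigma$ and all integers $1/\epsilon\ge2$, an $\epsilon$-rule for $\mathcal L(d,m,\sigma)$ in time polynomial in $\binom{d+\sigma}{\sigma}$, $m$ and $1/\epsilon$.

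(iii) For some $\delta>0$, a sequence in $\mathsf E$ satisfies $\mathrm{sc}(\varphi_n)\ge2^{\delta n}$ for all large $n$.

The exponent of the running time in (i) may be much larger than $d$. The proof is given in the next two sections. It uses the following closure property, which is obtained by the rational approximation method of [3]; see also [20].

*Lemma 1 (Composition):* Let $\psi,\varphi_1,\dots,\varphi_a$ have sign complexity at most $S$, where the $\varphi_j$ have the same inputs. Then $\mathrm{sc}(\psi(\varphi_1,\dots,\varphi_a))\le\mathrm{poly}(S)$.

Proof. Let $g,h_1,\dots,h_a$ be the corresponding polynomials, and put

$$P(t)=\prod_{i=0}^S(2^i+t)^{4S}.$$

For $1\le t\le2^S$, all ratios $|2^i-t|/(2^i+t)$ are at most $1$, and one is at most $1/3$. Hence $0\le P(-t)\le81^{-S}P(t)$. Define

$$A_j=P(h_j)-P(-h_j),\qquad B_j=P(h_j)+P(-h_j),\qquad B=\prod_jB_j.$$

On the cube, $|A_j|\le B_j$ and $1\le B_j\le2^{\mathrm{poly}(S)}$. At its vertices, $A_j/B_j$ is within $2\cdot81^{-S}\le2^{-4S}$ of $\varphi_j$.

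Let $N=\ell(g)$ and

$$H=\tfrac43B^{N-1}g(A_1/B_1,\dots,A_a/B_a).$$

By (5), at every vertex $H$ has the required sign and $|H|\ge1$. On the cube, $|H|\le2^{\mathrm{poly}(S)}$.

Finally, substitute $A_j/B_j$ in the program of $g$, and multiply the label of each edge $u\to v$ by $B^{v-u}$. Every path from $1$ to $N$ is multiplied by $B^{N-1}$. Each label becomes a polynomial with $\ell\le\mathrm{poly}(S)$, by (4). Thus $H$ is a polynomial and $\ell(H)\le\mathrm{poly}(S)$. □

## IV. From a Sparse Grid to a Hard Function

### A. Encoding a program by an LMI

*Lemma 2:* Let $H(q)$ have a program $T$ with $N$ states, and let $\Lambda\ge1$ bound $\|(I-T(q))^{-1}\|$ on $\mathcal Q$. Define $F\in\mathcal L(d,N+1,2)$ as the matrix of the quadratic form

$$\Phi(\xi,u)=2u\xi_1-u^2-8\Lambda^2\|(I-T(q))\xi-ue_N\|^2.$$

Then, for $q\in\mathcal Q$,

$$H(q)\le\tfrac14\ \Rightarrow\ F(q)\preceq-\frac{I}{12\Lambda^2},\qquad H(q)\ge\tfrac23\ \Rightarrow\ \lambda_{\max}(F(q))\ge\frac1{6\Lambda^2}.$$

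Proof. Put $r=(I-T)\xi-ue_N$. Then $\xi=(I-T)^{-1}(ue_N+r)$, so $\xi_1=Hu+g^\top r$ with $\|g\|\le\Lambda$. Therefore

$$\Phi=(2H-1)u^2+2u\,g^\top r-8\Lambda^2\|r\|^2.$$

Suppose $H\le1/4$. The inequality $2u\,g^\top r\le u^2/4+4\Lambda^2\|r\|^2$ gives $\Phi\le-(u^2+\|r\|^2)/4$. Since $\|\xi\|^2+u^2\le3\Lambda^2(u^2+\|r\|^2)$, the first claim follows.

If $H\ge2/3$, take $u=1$ and $r=0$. Then $\Phi\ge1/3$ and $\|\xi\|^2+u^2\le2\Lambda^2$. □

The order of this LMI can be increased at will by adding a diagonal block $-I$.

*Remark 1 (Only explicitness is at issue):* Fix $d\ge2$ and $\epsilon\in(0,1)$. The class $\mathcal L(d,m,2)$ has $O(m^2)$ parameters. Violation is decided by $m$ polynomial inequalities of degree $O(m)$, so the VC dimension is $O(m^2\log m)$ [9]. Hence $O(m^2\log m)$ random nodes suffice.

Conversely, given fewer than $(D+1)^2$ nodes, some nonzero $p(q_1,q_2)$ of degree at most $D$ in each variable vanishes on all of them. Join a chain of edges labeled $q_1$ to a chain labeled $q_2$ by edges carrying the coefficients of $p$. This shows that $\ell(p)\le2D+2$. Applying Lemma 2 to a large multiple of $p^2$, we find that $\Omega(m^2)$ nodes are necessary.

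Thus the optimal size is $m^2$ up to a logarithm, and sets of the size required in Theorem 1(i) exist for every $d\ge3$.

### B. Reading the index of a cell

*Lemma 3:* Let $U^+,U^-\subseteq[-1,1]$ be at distance at least $\gamma\in(0,1]$, and let $S\ge1$. There is a polynomial $p$ of degree $O(S/\gamma)$ with $\|p\|\le1$ and $|p\mp1|\le2^{-4S}$ on $U^\pm$.

Proof. There is a $(2/\gamma)$-Lipschitz function with values in $[-3/4,3/4]$ that equals $\pm3/4$ on $U^\pm$. By Jackson's theorem, it is approximated within $1/4$ by a polynomial $p_0$ of degree $O(1/\gamma)$. So $\|p_0\|\le1$, and $\pm p_0\ge1/2$ on $U^\pm$.

For odd $k$, let $a_k(y)$ be the expected majority of $k$ independent signs with mean $y$. This is an odd polynomial of degree at most $k$, with $\|a_k\|\le1$. By Hoeffding's inequality, $1-a_k(y)\le2e^{-k/8}$ for $1/2\le y\le1$. Take $p=a_k(p_0)$ with $k=O(S)$. □

Let $K\ge2$ be a power of two and put $n=d\log K$. Assign boundary points to cells by a fixed convention, so that the cells partition $\mathcal Q$. For a list $\Theta$, define the *empty-cell function* $\varphi_\Theta:\{\pm1\}^n\to\{\pm1\}$ to be $+1$ exactly when the cell with index $z$ contains no node.

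We also consider a requirement weaker than Definition 1(a). Call $\Theta$ an $\epsilon$-scenario set *with margin* $\nu$ if

$$\mathrm{Prob}\{\lambda_{\max}(F(q))>\nu\}\le\epsilon$$

for every $F$ in the class with $\|F(q)\|\le1$ on $\mathcal Q$ and $F\preceq-\nu I$ at all nodes.

*Theorem 2:* There are absolute constants $C$ and $c_0$ with the following property. Let $m\ge2$, $\epsilon\in(0,1)$ and $|\Theta|\le(1-\epsilon)K^d/2$. Then

$$m\le\frac{C\,K\,S^5}{1-\epsilon}\tag{7}$$

in each of the following cases.

(a) $\Theta$ is an $\epsilon$-scenario set for $\mathcal L(d,m,2)$, and $S=\mathrm{sc}(\varphi_\Theta)$.

(b) $\Theta$ is an $\epsilon$-scenario set with margin $m^{-c_0}$ for $\mathcal L(d,m,2)$, and $S=\max\{n,\mathrm{bp}(\varphi_\Theta)+1\}$.

Proof. (a) Put $\eta=(1-\epsilon)/(8d)$. In each of the $K$ intervals of $[-1,1]$, call a point *reliable* if its distance from the endpoints is at least $\eta/K$. Call it *central* if that distance is at least $2\eta/K$.

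Since $d\le n\le S$, Lemma 3 provides the following polynomials, of degree at most $D=O(KS^2/(1-\epsilon))$:

- polynomials $p_j$ with $\|p_j\|\le1$, which at reliable points are within $2^{-4S}$ of the $j$-th sign of the index of the interval;
- a polynomial $w$ with values in $[0,1]$, which is at least $1-2^{-4S}$ at central points and at most $2^{-4S}$ at unreliable points.

Let $h$ represent $\varphi_\Theta$ as in Definition 3, and set

$$H(q)=\prod_{i=1}^dw(q_i)\cdot h\big((p_j(q_i))_{i,j}\big).\tag{8}$$

By (4), $\ell(H)\le2S^3(D+2)$.

Let $q$ be a node. If some coordinate is unreliable, then $|H(q)|\le2^{-4S}2^S\le1/4$. Otherwise (5) applies, and $H(q)\le0$ because the cell of $q$ is not empty. Thus $H\le1/4$ on $\Theta$.

Now let $q$ lie in an empty cell, with all its coordinates central. By (5),

$$H(q)\ge\tfrac34(1-d\,2^{-4S})\ge\tfrac23.$$

These points have probability at least

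$$1-\frac{|\Theta|}{K^d}-2d\eta\ge1-\tfrac34(1-\epsilon)>\epsilon.$$

If $\ell(H)+1\le m$, Lemma 2 would give an LMI of order $m$ that holds at every node and has $V(F)>\epsilon$. Hence $m\le\ell(H)$, which proves (7).

(b) Use in (8) the polynomial $h$ constructed for (6). We choose a program for $H$ in which $\Lambda$ is polynomially bounded.

Expand a univariate polynomial of degree at most $D$ and norm at most $1$ in Chebyshev polynomials. Its coefficients satisfy $|a_k|\le2$. It is computed by a *block* with states $v_0,\dots,v_D$ and an output state, labeled as follows:

- $v_0\to v_1$ has label $t$, and $v_k\to v_{k+1}$ has label $2t$ for $k\ge1$;
- $v_k\to v_{k+2}$ has label $-1$;
- the edge from $v_k$ to the output has label $a_k$.

The path sums between the $v_k$ are Chebyshev polynomials of the first or second kind. So every path sum in the block is at most $2(D+1)^2$ in absolute value on $[-1,1]$.

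Form an outer graph by placing $d$ edges labeled $w(q_i)$ in series with the program of $h$, whose test edges now carry the labels $(1\pm p_j(q_i))/2$. The absolute values of the labels leaving any outer state sum to at most $1$. Hence all path sums between outer states lie in $[-1,1]$.

Replace each nonconstant label by a block. This gives a program for $H$ with $N=O(SD)$ states and bounded labels. A path between two states either stays in one block, or splits into the end of a block, an outer path and the beginning of a block. So all entries of $(I-T)^{-1}$ are $O(D^4)$.

If $N+1\le m$, then $\Lambda$ and $\max_q\|F(q)\|$ in Lemma 2 are at most $\mathrm{poly}(m)$. After padding and normalization, both margins in that lemma exceed $m^{-c_0}$ for an absolute constant $c_0$. This contradicts the hypothesis, so $m\le N$. □

In words, a scenario set that is much sparser than the tensor grid must have a pattern of empty cells that is hard to compute. Even a small saving is significant.

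*Corollary 1:* Fix $\epsilon\in(0,1)$. Suppose that $\epsilon$-scenario sets with margin $m^{-c_0}$ for $\mathcal L(d,m,2)$ can be listed either

(a) for one fixed $d$, in time $m^{O(1)}$, with $m^d/(\log m)^{\omega(1)}$ nodes; or

(b) for all $d$ and $m$, in time quasi-polynomial in $dm$.

Then some sequence in $\mathsf E$ has no Boolean branching programs, and no formulas, of polynomial size.

Proof. (a) For input length $n$, take $m=2^{\lfloor n/d\rfloor}$. Let $K\ge2$ be the least power of two with $|\Theta|\le(1-\epsilon)K^d/2$. Then $m/K=n^{\omega(1)}$. In particular, $\varphi_\Theta$ has at most $n$ inputs for large $n$, and we pad it to $n$ inputs.

(b) Take $d=n$, $K=2$ and $m=n^{\lceil\log n\rceil}$. Then $|\Theta|\le(1-\epsilon)2^n/2$ for large $n$.

In both cases, the table of $\varphi_\Theta$ is computed in time $2^{O(n)}$, and (7) gives $\mathrm{bp}(\varphi_\Theta)=n^{\omega(1)}$. □

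## V. From a Hard Function to a Rule of Polynomial Size

### A. A generator

The next proposition is the Impagliazzo–Wigderson theorem [14] for sign complexity. Its proof combines the methods of [19], [12] and [22]. We give it in full because every step must stay within our model.

*Proposition 2:* For each $\delta>0$ there is an integer $r\ge2$ such that the following holds for all large $n$, with $M=2^{\lceil n/r\rceil}$. From the table of any function $\varphi$ of $n$ inputs with $\mathrm{sc}(\varphi)\ge2^{\delta n}$, one can compute in time $2^{O(n)}$ a list $Z$ in $\{\pm1\}^M$ such that

$$|\mathbb E_Z\psi-\mathbb E\psi|\le1/M\quad\text{whenever }\mathrm{sc}(\psi)\le M.\tag{9}$$

Here $\mathbb E_Z$ and $\mathbb E$ are the averages over $Z$ and over $\{\pm1\}^M$.

Proof. Put $b=\log M$, and identify bits with signs. Throughout, $n$ is large compared with $r$.

*Step 1: encoding.* Identify the field $\mathbb F$ of order $M^2$ linearly with strings of $2b$ bits. Let $U$ be the subspace in which the last $b$ bits vanish, and regard $\varphi$ as a function on $U^r$. Choose a polynomial $P$ over $\mathbb F$, of degree less than $M$ in each of $r$ variables, such that $P\in\{0,1\}$ and $\varphi=(-1)^P$ on $U^r$. Define

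$$g(y,a)=(-1)^{\mathrm{Tr}(aP(y))},\qquad y\in\mathbb F^r,\ a\in\mathbb F.$$

This is a function of $n'=2b(r+1)$ bits. We claim that

$$\mathrm{sc}(\varphi)\le\mathrm{poly}(M+\mathrm{sc}(g'))\tag{10}$$

whenever $g'$ differs from $g$ on at most a fraction $M^{-2}$ of the inputs.

Fix distinct nonzero $t_1,\dots,t_{rM}\in\mathbb F$, and an element $a_0$ of trace $1$. Interpolation gives constants $c_j$ such that $P(x)=\sum_jc_jP(x+t_jy)$ for all $x,y$. Hence, for $x\in U^r$ and all $(y,a)$,

$$\varphi(x)=\prod_{j=1}^{rM}g(x+t_jy,\,a)\;g(x+t_jy,\,a+a_0c_j).$$

For uniform $(y,a)$, each argument of $g$ is uniform. Replacing $g$ by $g'$ therefore causes an error with probability at most $2r/M\le1/4$. By Hoeffding's inequality and a union bound, the majority over some $O(n)$ fixed pairs $(y,a)$ is correct for every $x$. Each input bit of each copy of $g'$ is a constant, a bit of $x$, or its negation. Three applications of Lemma 1 give (10).

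*Step 2: construction.* Let $s$ be a string of $n'$ blocks, each of $2^{2r+9}$ bits. A *selector* $I$ chooses one position in each block, and $s_I$ denotes the selected string. A random selector agrees with a given one in at least $b$ blocks with probability at most

$$2^{n'}2^{-(2r+9)b}=M^{-7}.$$

So a greedy search finds, in time $2^{O(n)}$, selectors $I_{ij}$ for $i\le M$ and $j\le M^5$, any two of which agree in fewer than $b$ blocks.

Choose distinct elements $\beta_{ij}$ of the field of order $2^{n'}$, which we identify linearly with $n'$-bit strings. For $v,w$ in this field, put

$$x_{ij}=s_{I_{ij}}+v+\beta_{ij}w,\qquad z_i=\prod_jg(x_{ij}).$$

Let $Z$ list the vectors $z$ for all $2^{O(n)}$ triples $(s,v,w)$. For a random triple, the $x_{ij}$ are uniform and pairwise independent.

*Step 3: prediction.* Suppose that (9) fails for $\psi$. Let $W$ be any $[0,1]$-valued function of $n'$ bits with mean at least $M^{-2}$.

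Using independent auxiliary randomness, *mark* each index $(i,j)$ with probability $W(x_{ij})$. At each marked index, replace $g(x_{ij})$ by a fresh random sign. The marks are pairwise independent. By Chebyshev's inequality, a given row $i$ has no mark with probability at most $M^{-3}$.

If every row has a mark, the modified vector $\tilde z$ is uniform. Hence $\mathbb E\psi(\tilde z)$ is within $2M^{-2}$ of $\mathbb E\psi$, and it differs from $\mathbb E_Z\psi$ by more than $1/(2M)$.

Perform the $M^6$ modifications one at a time. At some index $\iota$, the expectation changes by more than $\gamma=1/(2M^7)$. Let $\Psi(\pm1)$ be the value of $\psi$ at that stage when the factor with index $\iota$ is set to $\pm1$. Up to sign, the change equals

$$\tfrac12\,\mathbb E\big[W(x_\iota)\,g(x_\iota)\,(\Psi(1)-\Psi(-1))\big].$$

Thus one of the four variables $\pm\Psi(\pm1)$ has correlation greater than $\gamma$ with $W(x_\iota)g(x_\iota)$.

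Fix $v$, $w$, the auxiliary randomness and the bits of $s$ outside $I_\iota$, so that this inequality is preserved. Then $x=x_\iota$ is still uniform. Every other factor is a function of fewer than $b$ bits of $x$, and so has a decision tree with fewer than $2M$ states. By Lemma 1, we obtain a function $G$ with

$$\mathrm{sc}(G)\le M^{c_1},\qquad\mathbb E[WgG]>\gamma,$$

where $c_1$ is an absolute constant.

*Step 4: boosting.* The admissible functions $W$ form a compact convex set. By the minimax theorem, there is a distribution on the functions $G$ with $\mathrm{sc}(G)\le M^{c_1}$ whose mean $\bar G$ satisfies $\mathbb E[Wg\bar G]\ge\gamma$ for every admissible $W$.

The set $\{g\bar G<\gamma\}$ has density less than $M^{-2}$, since otherwise its indicator would violate this inequality. By Hoeffding's inequality and a union bound, the majority $g'$ of some $O(n'/\gamma^2)$ such functions equals $g$ everywhere outside that set.

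Lemma 1 and (10) now give $\mathrm{sc}(\varphi)\le M^{c_2}$, with $c_2$ absolute. This is a contradiction if $r>c_2/\delta$ and $n$ is large. □

### B. Continuous parameters and real coefficients

We use the multivariate Remez inequality [4]. If $h$ has degree at most $s$ and $\omega\subseteq\mathcal Q$ has positive probability, then

$$\|h\|\le\left(\frac{4d}{\mathrm{Prob}\,\omega}\right)^s\sup_\omega|h|.$$

Consequently, for $h\ne0$ and $t>0$,

$$\mathrm{Prob}\{|h|\le t\|h\|\}\le4d\,t^{1/s}.\tag{11}$$

Call $\mathcal B\subseteq\mathcal Q$ *$s$-simple* if it is the union of at most $s$ sets, each of the form $\{h_j>0\}$ or $\{h_j\ge0\}$ with $\ell(h_j)\le s$. No bound is placed on the coefficients.

*Proposition 3:* Assume statement (iii) of Theorem 1. Given $d$ and $s\ge\max\{d,2\}$, one can list nodes whose fraction in every $s$-simple set is within $1/s$ of its probability. The time is $s^{O(1)}$, with an exponent independent of $d$.

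Proof. Let $K$ be the least power of two with $K\ge4s^4$, and put $a=d\log K$. The nodes are the images under (3) of the first $a$ signs of the vectors in the list $Z$ of Proposition 2. The parameter $M$ is chosen below and depends only on $s$.

Let $\mathcal B$ be $s$-simple. A zero polynomial defines either the empty set or all of $\mathcal Q$, so we may assume that $\|h_j\|=1$ for every $j$.

Put $\theta=\frac12(16s^3)^{-s}$. The functions $|h_j|$ take at most $s2^a$ values on $\mathsf G_K$. Hence some $\tau\in[\theta,2\theta]$ is at distance at least

$$\Delta=\frac{\theta}{2(s2^a+1)}\ge2^{-\mathrm{poly}(s)}$$

from all these values. Define

$$\mathcal B^-=\bigcup_j\{h_j>\tau\}\ \subseteq\ \mathcal B\ \subseteq\ \mathcal B^+=\bigcup_j\{h_j>-\tau\}.$$

By (11), $\mathrm{Prob}(\mathcal B^+\setminus\mathcal B^-)\le4s^2(2\theta)^{1/s}=1/(4s)$. By Proposition 1 with $\nu=s^2$, the fraction of $\mathsf G_K$ in each of $\mathcal B^\pm$ is within $1/(4s)$ of its probability.

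The map (3) is affine and sends $[-1,1]^a$ into $\mathcal Q$. After this substitution, each polynomial $(h_j\pm\tau)/\Delta$ has norm at most $2/\Delta$, and absolute value at least $1$ at every vertex. Its sign therefore has sign complexity $\mathrm{poly}(s)$. By Lemma 1, the same holds for the membership tests of $\mathcal B^\pm$ on the grid.

Choose $n=O(\log s)$ so that Proposition 2 applies, with $M$ exceeding both this complexity bound and $4s$. By (9), the fractions of our nodes and of $\mathsf G_K$ in each of $\mathcal B^\pm$ differ by at most $1/(8s)$. The three errors add up to less than $1/s$. □

### C. Proof of Theorem 1

(i)⇒(iii). Choose a rational $\beta>0$ with $(1+\beta)(d-\alpha)<d$. Given $n$, put

$$k=\lfloor n/d\rfloor,\qquad K=2^k,\qquad m=2^{\lfloor(1+\beta)k\rfloor}.$$

For large $n$, the set $\Theta$ provided by (i) has at most $(1-\epsilon)K^d/2$ nodes. Let $\varphi_n$ be $\varphi_\Theta$, padded to $n$ inputs. Its table is computed in time $2^{O(n)}$, and Theorem 2(a) gives $\mathrm{sc}(\varphi_n)=\Omega(2^{\beta k/5})$.

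(iii)⇒(ii). Write

$$\det(tI-F(q))=t^m+\sum_{j=1}^mc_j(q)t^{m-j}.$$

All roots are real, so $F(q)\preceq0$ exactly when every $c_j(q)\ge0$. Thus $\mathcal B(F)=\bigcup_j\{-c_j>0\}$. By (4), this set is $s$-simple for $s=\mathrm{poly}\big(m\binom{d+\sigma}{\sigma}\big)$. Increase $s$ to at least $1/\epsilon$ and apply Proposition 3.

(ii)⇒(i). For $\sigma=2$ and $\epsilon=1/2$, the rule has $O((dm)^c)$ nodes, with $c$ independent of $d$. Fix any $d\ge c+1$. □

## VI. Application Examples

### A. Stability of affine matrix families

Consider real $m\times m$ matrices $A(q)=A_0+\sum_iq_iA_i$. Define scenario sets and rules as in Definition 1, with violation meaning that $A(q)$ is not Hurwitz.

*Theorem 3:* Under Assumption 1, each of the following statements about affine families is equivalent to those of Theorem 1.

(iv) For some fixed $d$, $\epsilon\in(0,1)$ and $\alpha>0$, $\epsilon$-scenario sets with $O(m^{d-\alpha})$ nodes can be listed in time $m^{O(1)}$.

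(v) For all $d$, $m$ and all integers $1/\epsilon\ge2$, $\epsilon$-rules can be listed in time polynomial in $d$, $m$ and $1/\epsilon$.

Proof. The matrix $A(q)$ fails to be Hurwitz exactly when one of its $m$ Hurwitz determinants is nonpositive. By (4), each of these has $\ell\le\mathrm{poly}(m)$. So (iii) implies (v) by Proposition 3, and (v) implies (iv) as in the last step above.

To prove that (iv) implies (iii), it suffices to replace Lemma 2 in the proof of Theorem 2(a). Given a program $T$ for $H$ with $N$ states, consider the affine system of order $N+1$

$$\mu\dot\xi=-(I-T(q))\xi+ue_N,\qquad\dot u=\xi_1-u/2,$$

where $\mu>0$. A number $\lambda$ with $\mathrm{Re}\,\lambda\ge0$ is an eigenvalue exactly when

$$\lambda+\tfrac12=\sum_{k<N}(1+\mu\lambda)^{-k-1}[T(q)^k]_{1N}.\tag{12}$$

Let $\Gamma$ bound $\sum_k|[T^k]_{1N}|$ on $\mathcal Q$. Any such eigenvalue satisfies $|\lambda|\le\Gamma+1$, and the right side of (12) is then within $\Gamma N\mu(\Gamma+1)$ of $H(q)$. Choose $\mu$ so that this quantity is at most $1/8$.

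If $H(q)\le1/4$, the real parts of the two sides of (12) cannot agree, so the system is stable. If $H(q)\ge2/3$, the intermediate value theorem gives a positive real solution, so the system is unstable. These are the only two properties of the encoding that were used. □

### B. Algorithms that inspect the instance

An obstacle remains when the nodes need not be fixed in advance.

*Proposition 4:* Suppose that a deterministic polynomial-time algorithm distinguishes $\mathcal B(F)=\emptyset$ from $V(F)\ge1/2$ for quadratic LMIs with integer coefficients, with $d$ and $m$ part of the input. Then one can decide in deterministic polynomial time whether $h=\det(A_0+\sum_iq_iA_i)$, with integer matrices $A_i$, is identically zero.

Proof. Construct an integer program for $h$, with $N$ states [17]. Apply Lemma 2 to $H=(16d)^{2N}h^2$. The finite expansion $(I-T)^{-1}=\sum_kT^k$ provides an integer bound $\Lambda$ with polynomially many bits.

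If $h=0$, then $\mathcal B(F)=\emptyset$. Otherwise, take a monomial of $h$ of top degree. Integrating $h$ against the corresponding product of Chebyshev polynomials, under the Chebyshev probability measure, gives $\|h\|\ge2^{-N}$. By (11), $|h|\ge(16d)^{-N}$ with probability at least $1/2$. Hence $V(F)\ge1/2$. □

Such an identity test is known to imply circuit lower bounds [15].

## VII. Conclusions

For LMIs with polynomial dependence on uniformly distributed parameters, we have determined when random scenarios can be replaced by polynomially many nodes computed efficiently in advance. This is possible exactly when some sequence in $\mathsf E$ has exponential sign complexity. An equivalent condition is that the exponent of the tensor grid can be lowered explicitly for quadratic dependence in one fixed dimension.

The result does not say that such nodes cannot be constructed. It shows that any polynomial saving over the tensor grid would already solve the general problem, and would also prove exponential lower bounds for formulas and branching programs.
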